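# Lower bounds and optimal rates for a circular diffusion observed as a correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic correlation model of Majumdar and Laha, correlation is the cosine of a diffusion on the circle. We determine how accurately the drift can be estimated when the cosine, rather than the angle, is observed continuously on $[0,T]$. The diffusion is assumed stationary and reversible, with a constant diffusion coefficient. For drifts in a Hölder ball of order $\beta\ge1$, the minimax rate in $L^p$, modulo reflection of the circle, is $T^{-\alpha}$ with

$$\alpha=\min\Big\{\frac{\beta}{4\beta+1},\ \frac{\beta+1/p}{4\beta+4}\Big\}.$$

A logarithmic gap remains at the single value of $p$ where the two exponents coincide. The second exponent governs both the $L^2$ loss and the uniform loss. It comes from two drifts that differ only in the relative orientation of their asymmetries near correlation $1$ and correlation $-1$. We also derive the exact likelihood of the correlation path, and obtain the minimax rate $T^{-1/4}$ for the drift parameters of the von Mises process. The lower bounds extend to all estimators based on asset prices whose driving noise is independent of the angle.

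*Keywords:* Directional statistics, Minimax lower bounds, von Mises process, Stochastic correlation

## 1 Introduction

Every smooth positive density on the circle is the stationary density of a reversible diffusion with a constant diffusion coefficient (Kent, 1978). The uniform density gives circular Brownian motion. The von Mises density gives the von Mises process,

$$d\theta_t=-\lambda\sin(\theta_t-\mu)\,dt+\sigma\,dW_t .$$

Majumdar and Laha (2024) proposed $\rho_t=\cos\theta_t$ as a model for the correlation between two assets. They showed that $\lambda$ and $\mu$ can be estimated at the rate $T^{-1/2}$ from a continuous record of $\theta$ on $[0,T]$. Bansal, Goud and Majumdar (2026) have since applied a related construction to credit risk.

In the financial application the angle is never seen. Prices reveal at most $\rho_t$, which does not say which half of the circle contains $\theta_t$. Majumdar and Laha (2024, Section 4.3) deal with this by an approximate likelihood based on the principal branch of the arccosine. In this article we ask how far any method could go, even with an exact record of the correlation.

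When the state of a scalar ergodic diffusion is observed, a drift of smoothness $\beta$ is estimated in $L^2$ at the rate $T^{-\beta/(2\beta+1)}$; see Kutoyants (2004) and Dalalyan (2005). Hidden labels are known to slow estimation. The exponent $1/4$ in two-component mixtures goes back to Chen (1995), and Wu and Zhou (2021) study its dependence on dimension.

The closest work known to us is that of Abraham, Gassiat and Naulet (2023) on two-state nonparametric hidden Markov models. For emission densities at distance $\zeta$, their rates contain the term $(n\zeta^2)^{-\beta/(2\beta+1)}$. Equating this term to $\zeta$ gives the exponent $\beta/(4\beta+1)$. We borrow from them the idea of finding a separating direction from a rank-one covariance, and then using it on a second sample.

For the circular model, this mixture exponent is not the answer in $L^2$ or in the uniform norm. The hidden half of the circle is drawn afresh whenever the correlation touches $\pm1$. Hence the behaviour of the drift near $\rho=1$ can be linked to its behaviour near $\rho=-1$ only through excursions that come close to both values. We show that this linking problem forces a polynomially slower rate, and we construct an estimator that attains it. We are not aware of earlier minimax results for this observation scheme.

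Section 2 describes the correlation process and gives its likelihood. Section 3 contains the lower and upper bounds, Section 4 transfers them to price data, and Section 5 concludes. Proofs of the theorems are collected in the appendices.

## 2 Circular diffusion and its cosine

We identify the circle with $(-\pi,\pi]$. For a positive density $f$, Kent's diffusion is

$$d\theta_t=b(\theta_t)\,dt+dW_t,\qquad b=\tfrac12(\log f)' .$$

We have set $\sigma=1$. This loses nothing, since $\sigma$ can be read from the quadratic variation of $\arccos\rho$ and removed by a change of time. Unless stated otherwise, $\theta$ is stationary. For $\beta,R>0$ let

$$\mathcal B(\beta,R)=\Big\{b:\ \|b\|_{C^\beta}\le R,\ \int_{-\pi}^{\pi}b=0\Big\}.$$

Here $C^\beta$ consists of the periodic functions whose derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta+1-\lceil\beta\rceil$. Each $b$ in this class is the drift of a Kent diffusion, and $f$ is bounded above and below by positive constants depending only on $R$.

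Observing $\rho$ is equivalent to observing $x_t=\arccos\rho_t=|\theta_t|$. We call $0$ and $\pi$ the *folds*. The sign $\varepsilon_t$ of $\theta_t$ is constant on each excursion of $x$ away from the folds. For $y\in[0,\pi]$ put

$$b_\pm(y)=\pm b(\pm y),\qquad s=\frac{b_++b_-}{2},\qquad a=\frac{b_+-b_-}{2}.$$

During an excursion of sign $\pm$, the process $x$ has drift $b_\pm=s\pm a$. The condition $\int b=0$ becomes $\int_0^\pi a=0$.

The reflected drift $b^*(\theta)=-b(-\theta)$ has $a$ replaced by $-a$, and gives the same law for $\rho$. We therefore use the loss

$$d_p(\hat b,b)=\min\{\|\hat b-b\|_p,\ \|\hat b-b^*\|_p\},\qquad 1\le p\le\infty .$$

### 2.1 Exact likelihood of the correlation process

Let $B_t=\int_0^t\varepsilon_u\,d\theta_u$. By Tanaka's formula, $B$ is $x-x_0$ with the local time terms at the folds removed. So $B$ is observable, and $dB=dx$ within each excursion. Let $g_t$ be the last visit of $x$ to a fold up to time $t$, and define

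$$m_t=\tanh\int_{g_t}^t a(x_u)\,\{dB_u-s(x_u)\,du\},\qquad D_t=s(x_t)+a(x_t)\,m_t. \tag{1}$$

**Theorem 2.1.** *Let $b$ be bounded and measurable, and let $\theta$ start at a fold. The law of $(x_t)_{t\le T}$ has density*

$$\mathcal L_T=\exp\Big(\int_0^TD_t\,dB_t-\frac12\int_0^TD_t^2\,dt\Big)$$

*with respect to its law under circular Brownian motion with the same starting point.*

*Proof.* This is proved in Appendix A. ∎

The process $m_t$ is the usual hyperbolic tangent filter for a hidden sign (Wonham, 1964), restarted at each fold. Staying on the principal branch amounts to replacing $m_t$ by $1$.

## 3 Estimation from the correlation process

Write

$$\mathcal R_T=\inf_{\hat b}\ \sup_{b\in\mathcal B(\beta,R)}\mathbb E_b\,d_p(\hat b,b),$$

where $\hat b$ ranges over estimators based on $(\rho_t)_{t\le T}$. Set

$$p_*=\frac{4\beta+1}{3\beta},\qquad
\alpha=\min\Big\{\frac{\beta}{4\beta+1},\ \frac{\beta+1/p}{4\beta+4}\Big\}.$$

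The second exponent is the smaller one exactly when $p>p_*$. For $\beta\ge1$ we have $4/3<p_*\le5/3$.

**Theorem 3.1.** *For $\beta>0$, $R>0$ and $1\le p\le\infty$, there is $c>0$ such that $\mathcal R_T\ge cT^{-\alpha}$ for all large $T$.*

*Proof.* This is proved in Appendix B. ∎

**Theorem 3.2.** *For $\beta\ge1$, $R>0$ and $1\le p\le\infty$, there is $C<\infty$ such that, for all large $T$,*

$$\mathcal R_T\le CT^{-\alpha}\quad(p\ne p_*),\qquad \mathcal R_T\le CT^{-\alpha}(\log T)^{1/p}\quad(p=p_*).$$

*Proof.* An estimator, depending on $\beta$, $R$ and $p$, is constructed in Appendix C. ∎

In particular, the law of the correlation process determines a Lipschitz drift up to reflection. The next result shows that the rate $T^{-1/2}$ is also lost, in the minimax sense, within the von Mises family.

**Theorem 3.3.** *Suppose that $(\rho_t)_{t\le T}$ is observed from the stationary von Mises process with $\sigma=1$. Let $0<\lambda_0<\lambda_1$, and let $\mu$ range over $(-\pi,\pi]$. Under absolute error loss, the following minimax risks are of exact order $T^{-1/4}$:*

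1. *the risk for $|\mu|$, over $\lambda\in[\lambda_0,\lambda_1]$;*
2. *the risk for $\lambda$, over $\lambda\in[0,\lambda_1]$.*

*Proof.* This is proved in Appendix D. ∎

### 3.1 The least favourable pair

Fix a nonzero smooth function $\phi$, compactly supported in $(1,2)$, with $\int\phi=0$. For small $c_0,r>0$ put

$$a_0(y)=c_0r^\beta\phi(y/r),\qquad a_\pi(y)=a_0(\pi-y).$$

Consider the two drifts $b$ and $\tilde b$ with $s=\tilde s=0$ and

$$a=a_0+a_\pi,\qquad \tilde a=a_0-a_\pi. \tag{2}$$

They agree where the correlation is positive, and are reflections of each other where it is negative. Their distance $d_p$ is of order $r^{\beta+1/p}$.

Informally, about $T$ excursions meet both bumps. Each of them collects a signal of size $r^{\beta+1}$ at each bump, and only the product of the two signals distinguishes $b$ from $\tilde b$. Appendix B shows that the Kullback–Leibler divergence is indeed $O(1+Tr^{4\beta+4})$.

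Table 1 gives the resulting exponents.

| | angle observed, $L^2$ | $\rho$ observed, $L^1$ | $\rho$ observed, $L^2$ | $\rho$ observed, $L^\infty$ |
|---|---|---|---|---|
| $\beta=1$ | $1/3$ | $1/5$ | $3/16$ | $1/8$ |
| $\beta=2$ | $2/5$ | $2/9$ | $5/24$ | $1/6$ |

*Table 1: Exponents of the minimax rate. The first column is the classical one.*

## 4 Consequences for stochastic correlation models in finance

Consider the constant volatility model or the bivariate Heston model of Majumdar and Laha (2024, Section 4), with $\rho_t=\cos\theta_t$. Assume that the independent Brownian motions driving the prices and volatilities are also independent of $\theta$. Fix the remaining parameters and the initial prices and volatilities.

**Corollary 4.1.** *In both models, the lower bounds of Theorems 3.1 and 3.3 hold for all estimators based on the prices in $[0,T]$, however these are sampled. In the constant volatility model with continuously observed prices, the upper bounds of Theorems 3.2 and 3.3 hold as well.*

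*Proof.* Given $\rho$, the law of the prices does not depend on $b$. Hence the divergence bounds of Appendices B and D also hold for the prices. Conversely, in the constant volatility model, $\rho$ is recovered from the quadratic variations and covariation of the log-prices. ∎

## 5 Conclusion

We have found the minimax rate for the drift of a stationary Kent diffusion observed continuously through its cosine. For $\beta\ge1$ and $p>p_*$, the rate is set by the difficulty of orienting the neighbourhoods of perfect positive and perfect negative correlation relative to each other. No improvement of the likelihood approximation, and no increase in the sampling frequency of the prices, can overcome this bound.

We have not determined whether a logarithm is needed at $p=p_*$. Upper bounds for $\beta<1$, adaptation to $\beta$, and upper bounds from discretely sampled prices are also left open.

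## Appendix A. Proof of Theorem 2.1

Under circular Brownian motion started at a fold, the signs $\varepsilon_e$ of the excursions $e$ are independent and uniform on $\{\pm1\}$, given $x$. This follows from the symmetry of the excursion law (Revuz and Yor, 1999, Chapter XII).

First suppose that $a$ vanishes near the folds. Put $X_e=\int_e a(x_u)\{dB_u-s(x_u)\,du\}$, with the last excursion cut at $T$. Only finitely many $X_e$ are nonzero. Since $b(\theta)\,d\theta=(s+\varepsilon a)(x)\,dB$, the Girsanov density of $\theta$ is

$$\exp\Big(\int_0^T s\,dB-\frac12\int_0^T(s^2+a^2)\,dt\Big)\prod_e\exp(\varepsilon_eX_e).$$

Conditioning on $x$ replaces the product by $\prod_e\cosh X_e$. By Itô's formula,

$$\sum_e\log\cosh X_e=\int_0^Tam\,(dB-s\,dt)+\frac12\int_0^Ta^2(1-m^2)\,dt .$$

Adding the exponents gives $\int(s+am)\,dB-\frac12\int(s+am)^2dt$, as claimed.

For general $a$, apply this to $a\mathbf 1_{[\delta,\pi-\delta]}$ and let $\delta\to0$. The Girsanov densities converge in probability, hence in $L^1$ by Scheffé's lemma. So their conditional expectations converge in $L^1$. The integrals in (1) converge uniformly on $[0,T]$ in probability, so the stated formula passes to the limit. ∎

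## Appendix B. Proof of Theorem 3.1

### B.1 Preliminaries

Constants are uniform over drifts of Kent diffusions with $\|b\|_\infty\le R$. Let $\tau$ be the first visit to a fold, and let $S_\pm(y)=\int_0^y dt/f(\pm t)$. Started from $\theta_0=\pm x$, the expected occupation density of the folded process at $y$ before $\tau$ is

$$G_\pm(x,y)=2f(\pm y)\,\frac{S_\pm(x\wedge y)\{S_\pm(\pi)-S_\pm(x\vee y)\}}{S_\pm(\pi)} .$$

Consequently

$$G_\pm(x,y)\asymp G(x,y):=\frac2\pi(x\wedge y)(\pi-x\vee y). \tag{3}$$

We use Kac's moment inequality. For a nonnegative continuous additive functional $A$ stopped at a hitting time, and an integer $\nu\ge1$,

$$\mathbb E_\theta A^\nu\le\nu!\,(\mathbb E_\theta A)\big(\sup_{\theta'}\mathbb E_{\theta'}A\big)^{\nu-1}. \tag{4}$$

It follows by expanding $A^\nu$ as an ordered integral and applying the Markov property.

Extend the stationary process to negative times. By reversibility, given $\theta_t$, the path $(\theta_{t-u})_{u\ge0}$ is a copy of the diffusion started at $\theta_t$. In particular $\mathbb E(t-g_t)^2\le C$.

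**Lemma B.1.** *Let $\psi\in C^1[0,\pi]$ satisfy $\int\psi=0$. Put $\Psi(y)=\int_0^y\psi$ and $\xi_t(\psi)=\int_{g_t}^t\psi(x_u)\,dB_u$. Then*

$$\mathbb E[\xi_t(\psi)^2\mid\theta_t]\le C\Big\{\Psi(x_t)^2+\|\psi\|_\infty\int G(x_t,y)|\psi(y)|\,dy\Big\}.$$

*Proof.* Since $\Psi$ vanishes at both folds, Itô's formula gives

$$\xi_t(\psi)=\Psi(x_t)-\tfrac12\int_{g_t}^t\psi'(x_u)\,du.$$

Let $\xi'$ be the Itô integral of $\psi$ along the reversed path, up to its first visit to a fold. The same formula gives $\xi'=-\Psi(x_t)-\frac12\int_{g_t}^t\psi'(x_u)\,du$. Hence $\xi_t(\psi)=2\Psi(x_t)+\xi'$.

The martingale part of $\xi'$ has conditional variance at most $C\int G(x_t,y)\psi(y)^2dy$. Its drift part is bounded by $R$ times the time integral of $|\psi|$. The second moment of that integral is bounded using (3) and (4). ∎

Let $K_T(b,\tilde b)$ be the Kullback–Leibler divergence between the laws of $(x_t)_{t\le T}$. Let $\tilde D$ be given by (1) with $\tilde b$ in place of $b$.

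**Lemma B.2.** *We have*

$$K_T(b,\tilde b)\le C\|b-\tilde b\|_\infty+\tfrac T2\,\mathbb E_b(D_0-\tilde D_0)^2. \tag{5}$$

*If $a\in C^1$, $\tilde s=s$ and $\tilde a=0$, then*

$$K_T(b,\tilde b)\le C\|a\|_\infty+CT\|a\|_\infty^4. \tag{6}$$

*Proof.* Revealing $\theta$ on $[0,\tau\wedge T]$ can only increase the divergence. This initial segment contributes at most

$$\|\log(f/\tilde f)\|_\infty+\tfrac12\|b-\tilde b\|_\infty^2\,\mathbb E\tau\le C\|b-\tilde b\|_\infty.$$

By the strong Markov property and Theorem 2.1, the rest contributes $\frac12\mathbb E_b\int_{\tau\wedge T}^T(D_t-\tilde D_t)^2dt$. Stationarity gives (5).

In the situation of (6), $D_t-\tilde D_t=a(x_t)m_t$ and

$$|m_t|\le|\xi_t(a)|+R\|a\|_\infty(t-g_t).$$

Lemma B.1 gives $\mathbb Em_t^2\le C\|a\|_\infty^2$, and (6) follows. ∎

### B.2 The bound from the two folds

Take the pair (2). It lies in $\mathcal B(\beta,R)$ when $c_0$ and $r$ are small. The corresponding filters are

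$$m_t=\tanh\{\xi_t(a_0)+\xi_t(a_\pi)\},\qquad\tilde m_t=\tanh\{\xi_t(a_0)-\xi_t(a_\pi)\}.$$

Since $\tanh$ is odd and $1$-Lipschitz,

$$|D_t-\tilde D_t|\le2|a_0(x_t)|\,|\xi_t(a_\pi)|+2|a_\pi(x_t)|\,|\xi_t(a_0)| .$$

Suppose that $x_t$ lies in the support of $a_0$. The primitive of $a_\pi$ vanishes at $x_t$, and $G(x_t,y)\le Cr^2$ for $y$ in the support of $a_\pi$. Lemma B.1 gives

$$\mathbb E[\xi_t(a_\pi)^2\mid\theta_t]\le Cr^\beta\cdot r^2\cdot r^{\beta+1}=Cr^{2\beta+3}.$$

Also $\mathbb E\,a_0(x_t)^2\le Cr^{2\beta+1}$. The other term is treated in the same way, using $\int a_0=0$. By (5),

$$K_T(b,\tilde b)\le Cr^\beta+CTr^{4\beta+4}.$$

Choose $r=T^{-1/(4\beta+4)}$. The divergence is then bounded, while

$$d_p(b,\tilde b)\asymp\min(\|a_0\|_p,\|a_\pi\|_p)\asymp r^{\beta+1/p}.$$

Since $d_p$ is a pseudometric, the two-point bound (Tsybakov, 2009, Theorem 2.2) gives $\mathcal R_T\ge cT^{-(\beta+1/p)/(4\beta+4)}$.

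### B.3 The bound from the interior

Let $M=2\lceil T^{1/(4\beta+1)}\rceil$ and $s=0$. For $\omega\in\{\pm1\}^M$ put

$$a_\omega(y)=c_0M^{-\beta}\sum_{j=1}^M\omega_j\,\phi\big(M(y-1)-j+2\big).$$

Fix the first $M/2$ signs to be $+1$, and apply the Varshamov–Gilbert lemma to the others. This gives $e^{cM}$ drifts in $\mathcal B(\beta,R)$ whose $d_p$-distances from each other, and from $0$, are at least a constant multiple of $M^{-\beta}$. The fixed signs ensure that reflection cannot reduce these distances below that order.

By (6), the divergence of each of these drifts from $b=0$ is at most $C+Cc_0^4M$. For small $c_0$, Fano's bound (Tsybakov, 2009, Theorem 2.5) gives $\mathcal R_T\ge cT^{-\beta/(4\beta+1)}$. ∎

## Appendix C. Proof of Theorem 3.2

We assume $1<p\le2$ until the last step. The estimator uses the visits of $x$ to a fixed level $\eta\in(0,1]$. At such a visit, the past and the future of the current excursion are independent and identically distributed, given the sign.

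The level $\eta$ is chosen in Lemma C.2, depending only on $R$ and $p$. Constants written $C_R$ do not depend on $\eta$. Other constants may depend on $\beta,R,p$ and $\eta$.

### C.1 Observable moments

Put $w(y)=G(\eta,y)$ and $\langle\psi,\varphi\rangle_w=\int_0^\pi\psi\varphi w$. Define

$$k_\pm(y)=G_\pm(\eta,y)/w(y),\qquad z_\pm=b_\pm k_\pm .$$

By (3), $C_R^{-1}\le k_\pm\le C_R$ and $|z_\pm|\le C_R$. The explicit formula for $G_\pm$ shows that $z_\pm$ has bounded $C^\beta$ norm on each of $[0,\eta]$ and $[\eta,\pi]$. At the fold $0$ one uses $S_\pm(y)/y=\int_0^1dt/f(\pm ty)$, and similarly at $\pi$.

For a path $x$ started at $\eta$ and a piecewise polynomial $\varphi$, let $Y(\varphi)=\int_0^\tau\varphi(x_u)\,dx_u$. The Itô–Tanaka formula expresses $Y(\varphi)$ through the end point and the local times of the path, so it is defined pathwise. Write $\mathbb E_\pm$ for expectation from $\theta_0=\pm\eta$. Then

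$$\mathbb E_\pm Y(\varphi)=\langle\varphi,z_\pm\rangle_w,\qquad
\big(\mathbb E_\pm|Y(\varphi)|^\nu\big)^{1/\nu}\le C\nu\|\varphi\|_w\quad(\nu\ge1). \tag{7}$$

The first identity is the definition of $G_\pm$. For the second, let $Q=\int_0^\tau\varphi(x_u)^2du$. Since $G(x,y)\le G(y,y)\le Cw(y)$, inequality (4) gives $\|Q\|_{L^\nu}\le C\nu\|\varphi\|_w^2$. It also gives $\|\tau\|_{L^\nu}\le C\nu$. The Burkholder–Davis–Gundy inequality, whose constant is $O(\sqrt\nu)$ for continuous martingales, now bounds the martingale part of $Y(\varphi)$. The drift part is at most $R\sqrt{\tau Q}$.

After the first visit of $x$ to $0$, cut the path into *cycles*. A cycle ends when $x$ has visited $\eta$ and then returned to $0$. The cycles are independent and identically distributed. Their length $\zeta$ has bounded moments, and $\mathbb E\zeta\ge c$.

Let $\ell_t$ be the local time of $x$ at $\eta$, normalised as an occupation density. When $x_t=\eta$, let $x_t^\leftarrow$ and $x_t^\to$ be the paths run backwards and forwards from $t$ until they reach a fold. Both lie in the cycle containing $t$. Define

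$$U=\int_{\rm cycle}d\ell_t,\qquad V(\varphi)=\int_{\rm cycle}Y(\varphi)(x_t^\to)\,d\ell_t,$$

$$Z(\psi,\varphi)=\int_{\rm cycle}Y(\psi)(x_t^\leftarrow)\,Y(\varphi)(x_t^\to)\,d\ell_t .$$

Finally, put

$$\Lambda_\pm=f(\pm\eta)\,\mathbb E\zeta,\qquad \Lambda=\Lambda_++\Lambda_-,$$

$$\bar z=\Lambda_+z_++\Lambda_-z_-,\qquad q=\sqrt{\Lambda_+\Lambda_-}\,(z_+-z_-).$$

Reflection of $b$ preserves $\Lambda$ and $\bar z$, and changes the sign of $q$.

**Lemma C.1.** *We have $\mathbb EU=\Lambda$, $\mathbb EV(\varphi)=\langle\varphi,\bar z\rangle_w$, and*

$$\Gamma(\psi,\varphi):=\mathbb EU\,\mathbb EZ(\psi,\varphi)-\mathbb EV(\psi)\,\mathbb EV(\varphi)=\langle\psi,q\rangle_w\langle\varphi,q\rangle_w. \tag{8}$$

*If $\|\psi\|_w=\|\varphi\|_w=1$, the $L^\nu$ norms of $U$, $V(\varphi)$ and $Z(\psi,\varphi)$ are at most $C\nu^3$.*

*Proof.* We claim that, for nonnegative functionals $H_1,H_2$ of a stopped path,

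$$\mathbb E\int_{\rm cycle}H_1(x_t^\leftarrow)H_2(x_t^\to)\,d\ell_t=\sum_\pm\Lambda_\pm\,\mathbb E_\pm H_1\,\mathbb E_\pm H_2. \tag{9}$$

Write $\ell=\ell^++\ell^-$, where $\ell^\pm$ is the local time of $\theta$ at $\pm\eta$. For the stationary process, consider $\mathbb E\int_0^1H_1H_2\,d\ell^\pm$. The strong Markov property replaces $H_2$ by $\mathbb E_\pm H_2$. Reversing time and applying the same property replaces $H_1$ by $\mathbb E_\pm H_1$. What remains is $\mathbb E\int_0^1d\ell^\pm=f(\pm\eta)$. Comparing the ergodic theorem with the strong law for the cycles proves (9).

The three identities follow from (7) and (9). Next, (4) gives $\|U\|_{L^\nu}\le C\nu$. If $H$ denotes the integrand of $Z$, then the Hölder and Cauchy–Schwarz inequalities give

$$\mathbb E|Z|^\nu\le\big(\mathbb EU^{2\nu-1}\big)^{1/2}\Big(\mathbb E\int_{\rm cycle}|H|^{2\nu}d\ell_t\Big)^{1/2}\le(C\nu^3)^\nu,$$

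by (7) and (9). The same argument applies to $V$. ∎

### C.2 Recovering the drift from the moments

**Lemma C.2.** *If $\eta$ is small enough, then for all $b,\tilde b\in\mathcal B(\beta,R)$,*

$$\|b-\tilde b\|_p\le C\Delta,\qquad\Delta:=|\Lambda-\tilde\Lambda|+\|\bar z-\tilde{\bar z}\|_p+\|q-\tilde q\|_p .$$

*Proof.* Let $\gamma=(\Lambda_-/\Lambda_+)^{1/2}=\exp(-2\int_0^\eta a)$. Then

$$z_+=\frac{\bar z+\gamma q}{\Lambda},\qquad z_-=\frac{\bar z-\gamma^{-1}q}{\Lambda}.$$

We have $\Lambda\ge c$ and $|q|/\Lambda\le C_R$. By Hölder's inequality,

$$|\gamma^{\pm1}-\tilde\gamma^{\pm1}|\le C_R\,\eta^{1-1/p}\|b-\tilde b\|_p.$$

Therefore

$$\|z_\pm-\tilde z_\pm\|_p\le C\Delta+C_R\,\eta^{1-1/p}\|b-\tilde b\|_p. \tag{10}$$

Apply the Itô–Tanaka formula to $G(x_u,y)$ up to time $\tau$, take expectations, and divide by $w(y)$. This gives

$$k_\pm(y)=1+\int_0^\pi\frac{w(t)\,\partial_tG(t,y)}{w(y)}\,z_\pm(t)\,dt .$$

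The kernel is bounded by an absolute constant, as we now check.

- For $t<y$, we have $\partial_tG=2(\pi-y)/\pi$, and $w(t)(\pi-y)\le2(y\wedge\eta)(\pi-y)\le Cw(y)$.
- For $t>y$, we have $\partial_tG=-2y/\pi$, and $w(t)y\le\frac2\pi\eta y(\pi-y\vee\eta)\le\pi w(y)$.

Thus $\|k_\pm-\tilde k_\pm\|_\infty\le C_R\|z_\pm-\tilde z_\pm\|_1$. Since $b_\pm=z_\pm/k_\pm$, it follows that

$$\|b_\pm-\tilde b_\pm\|_p\le C_R\|z_\pm-\tilde z_\pm\|_p.$$

Combine this with (10). Because $p>1$, the last term of (10) can be absorbed when $\eta$ is small. ∎

### C.3 Approximation spaces

Let $n=\lfloor c_1T\rfloor$, with $c_1$ small. By Chebyshev's inequality, $2n$ cycles are complete by time $T$, except on an event of probability $O(1/T)$. On that event we return $\hat b=0$, which adds $O(1/T)$ to the risk. It therefore suffices to work with two independent samples of $n$ cycles.

Choose $J$ with $2^{-J}\asymp n^{-1/(4\beta+4)}$. Cut $[0,\pi]$ at the points $\eta2^{-j}$ and $\pi-(\pi-\eta)2^{-j}$, for $0\le j\le J$. Call the resulting intervals *zones*.

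A zone $I$ of length $r_I$ is divided into

$$N_I=\big\lceil(nr_I^{4\beta+4})^{1/(4\beta+1)}\big\rceil$$

equal cells of width $h_I=r_I/N_I$. Put $\delta_I=(N_I/n)^{1/4}$. Then

$$h_I\asymp(nr_I^3)^{-1/(4\beta+1)},\qquad\delta_I\asymp r_Ih_I^\beta,\qquad N_I^5\le Cn,\qquad\sum_Ie^{-N_I}\le C. \tag{11}$$

The third relation uses $\beta\ge1$.

Let $\mathcal H_I$ be the space of functions supported on $I$ that are polynomials of degree less than $\beta$ on each cell. Let $P_I$ be the $w$-orthogonal projection onto $\mathcal H_I$. For $\varphi\in\mathcal H_I$ we have

$$\|\varphi\|_2\le Cr_I^{-1/2}\|\varphi\|_w.$$

For a zone not touching a fold, this holds because $w\asymp r_I$ there. For the other two zones, $N_I$ is bounded and $w$ is comparable to the distance from the fold. The inequality then follows by scaling and equivalence of norms in finite dimension.

If $g$ has bounded $C^\beta$ norm on $I$, some $\varphi\in\mathcal H_I$ satisfies $|g-\varphi|\le Ch_I^\beta$ on $I$. Also $\|P_I(g-\varphi)\|_w\le Cr_Ih_I^\beta$. Hence every $\hat g\in\mathcal H_I$ satisfies

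$$\|\hat g-g\|_{L^2(I)}\le Cr_I^{-1/2}\big(\|\hat g-P_Ig\|_w+\delta_I\big). \tag{12}$$

### C.4 Finding a direction

For $i=1,2$, let $\hat\Gamma_i$ be the left side of (8), with the expectations replaced by averages over sample $i$.

We use the following case of Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). If $\xi_1,\dots,\xi_n$ are independent and identically distributed, with $\|\xi_1\|_{L^\nu}\le\nu^3$ for all $\nu\ge1$, then

$$\mathbb P\big(|\bar\xi-\mathbb E\xi_1|>C\{\sqrt{t/n}+t^3/n\}\big)\le2e^{-t}.$$

Apply this to $U$, $V$ and $Z$ on a $1/4$-net of the unit sphere of $\mathcal H_I$, with $t=C'N_I+u$. The net has at most $9^{\lceil\beta\rceil N_I}$ points, and $N_I^3/n\le C\delta_I^2$ by (11). Thus, with probability at least $1-Ce^{-N_I-u}$, all three sample averages are within

$$C\delta_I^2+C(1+u^3)n^{-1/2}$$

of their means, uniformly over unit arguments in $\mathcal H_I$.

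Now sum the failure probabilities over the zones. Recall that $\hat\Gamma_1$ is quadratic in the averages and that their means are bounded. We obtain a constant $K$ and a random variable $\Theta\ge1$, each of whose moments is bounded uniformly in $n$ and $b$, such that

$$|\hat\Gamma_1(\psi,\psi)-\langle\psi,q\rangle_w^2|\le K\delta_I^2+\Theta n^{-1/2} \tag{13}$$

for every zone $I$ and every unit $\psi\in\mathcal H_I$.

Choose $\hat\psi$ to maximise $\hat\Gamma_1(\psi,\psi)-K\delta_I^2$ over all such pairs $(I,\psi)$. Put $A=\langle\hat\psi,q\rangle_w$. Applying (13) to $\hat\psi$ and to the direction of $P_Iq$ gives

$$A^2\ge\|P_Iq\|_w^2-2K\delta_I^2-2\Theta n^{-1/2}.$$

Since $n^{-1/2}\le\delta_I^2$, it follows that

$$\|P_Iq\|_w\le|A|+C\Theta\delta_I\qquad\text{for every zone }I. \tag{14}$$

### C.5 The estimator and its risk

Let $v_I\in\mathcal H_I$ represent the linear form $\varphi\mapsto\hat\Gamma_2(\hat\psi,\varphi)$ in the inner product $\langle\cdot,\cdot\rangle_w$. Define

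$$M_I=\max\{\hat\Gamma_2(\hat\psi,\hat\psi),\ \delta_I^2\}^{1/2},\qquad\hat q_I=v_I/M_I .$$

Condition on the first sample. By Lemma C.1, for fixed $\nu$ and unit $\varphi$, the error $\hat\Gamma_2(\hat\psi,\varphi)-A\langle\varphi,q\rangle_w$ has $L^\nu$ norm $O(n^{-1/2})$. Expanding in an orthonormal basis of $\mathcal H_I$ gives

$$\mathbb E\|v_I-AP_Iq\|_w^2\le C\delta_I^4.$$

Moreover,

$$|M_I^2-A^2|\le|\hat\Gamma_2(\hat\psi,\hat\psi)-A^2|+\delta_I^2=:\Theta_I\delta_I^2,$$

where $\Theta_I$ has bounded moments.

Let $e\in\{\pm1\}$ satisfy $A=e|A|$. This sign is the same for all zones. Using $M_I\ge\delta_I$ and (14), we get

$$\begin{aligned}
\|\hat q_I-eP_Iq\|_w
&\le\frac{\|v_I-AP_Iq\|_w}{M_I}+\frac{\Theta_I\delta_I^2}{M_I(M_I+|A|)}\,\|P_Iq\|_w\\
&\le\frac{\|v_I-AP_Iq\|_w}{\delta_I}+\Theta_I(1+C\Theta)\,\delta_I .
\end{aligned}$$

Hence $\mathbb E\|\hat q_I-eP_Iq\|_w^2\le C\delta_I^2$.

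Put $\hat q=\sum_I\hat q_I$. By (11), (12) and Hölder's inequality on each zone,

$$\mathbb E\|\hat q-eq\|_p^p\le C\sum_Ir_Ih_I^{\beta p}\le Cn^{-\beta p/(4\beta+1)}\sum_Ir_I^{\,1-p/p_*}. \tag{15}$$

The lengths $r_I$ are dyadic up to constants, with a bounded number of zones at each scale. There are three cases.

- If $p<p_*$, the last sum is bounded.
- If $p=p_*$, it is $O(\log n)$.
- If $p>p_*$, the smallest zones dominate. There $h_I\asymp r_I\asymp n^{-1/(4\beta+4)}$, so (15) is $O(n^{-(\beta p+1)/(4\beta+4)})$.

Thus $\mathbb E\|\hat q-eq\|_p$ has the order stated in the theorem.

Let $\hat z_I\in\mathcal H_I$ represent the sample average of $V$, and put $\hat z=\sum_I\hat z_I$. Then

$$\mathbb E\|\hat z_I-P_I\bar z\|_w^2\le CN_I/n\le C\delta_I^2,$$

so (15) also bounds $\mathbb E\|\hat z-\bar z\|_p^p$. The sample average $\hat\Lambda$ of $U$ has error $O(n^{-1/2})$.

Finally, choose $\hat b\in\mathcal B(\beta,R)$ to minimise, to within $1/n$,

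$$b'\longmapsto|\hat\Lambda-\Lambda(b')|+\|\hat z-\bar z(b')\|_p+\|\hat q-q(b')\|_p .$$

The choice can be made measurably from a countable subset, by separability. One of $b$ and $b^*$ has moments $(\Lambda,\bar z,eq)$. Comparing $\hat b$ with that drift and applying Lemma C.2 gives

$$d_p(\hat b,b)\le C\big(|\hat\Lambda-\Lambda|+\|\hat z-\bar z\|_p+\|\hat q-eq\|_p+1/n\big).$$

This proves the theorem for $1<p\le2$.

The case $p=1$ follows from the case $p=5/4<p_*$. For $p>2$, use the estimator constructed for $p=2$. If $\|g\|_{C^\beta}\le2R$, convolution with a kernel of order $\beta$ gives

$$\|g\|_\infty\le C\big(h^\beta+h^{-1/2}\|g\|_2\big),\qquad0<h\le1.$$

Optimising over $h$ and interpolating between $L^2$ and $L^\infty$ yields

$$\|g\|_p\le C\|g\|_2^{(\beta+1/p)/(\beta+1/2)}.$$

Apply this to $\hat b-b$ and $\hat b-b^*$. Since $2>p_*$, the $L^2$ risk is $O(T^{-(\beta+1/2)/(4\beta+4)})$. Jensen's inequality then gives the exponent $(\beta+1/p)/(4\beta+4)$. ∎

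## Appendix D. Proof of Theorem 3.3

Put $u=\lambda\cos\mu$ and $v=\lambda\sin\mu$. Then

$$s(y)=-u\sin y,\qquad a(y)=v\cos y,\qquad f(\theta)\propto e^{2u\cos\theta+2v\sin\theta}.$$

*Lower bounds.* By (6), the divergence between the parameters $(u,T^{-1/4})$ and $(u,0)$ is bounded. For $u=\lambda_0$, the two values of $|\mu|$ differ by order $T^{-1/4}$. For $u=0$, the two values of $\lambda$ differ by $T^{-1/4}$. The two-point bound gives both claims.

*Upper bounds.* Let $\ell_T^y$ be the local time of $\theta$ at $y$, and let $\delta_y$ be the point mass at $y$. The equation

$$(fH')'=2f\,\{\delta_y-f(y)\}$$

has a periodic solution $H$, because its right side integrates to zero. Both $H$ and $H'$ can be bounded uniformly over $\lambda\le\lambda_1$. By the Itô–Tanaka formula,

$$\ell_T^y-Tf(y)=H(\theta_T)-H(\theta_0)-\int_0^TH'(\theta_t)\,dW_t .$$

So $\ell_T^y/T$ estimates $f(y)$ with mean squared error $O(1/T)$.

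The quantities $\ell_T^0$, $\ell_T^\pi$ and $\ell_T^{\pi/2}+\ell_T^{-\pi/2}$ are functions of the correlation path. Furthermore,

$$\frac{f(0)}{f(\pi)}=e^{4u},\qquad\frac{\{f(\pi/2)+f(-\pi/2)\}^2}{4f(0)f(\pi)}=\cosh^2(2v).$$

The map $v^2\mapsto\cosh^2(2v)$ has derivative at least $4$. After truncating the estimates to their known ranges, we therefore estimate $u$ and $v^2$ with mean absolute error $O(T^{-1/2})$. Hence $|v|$ is estimated with mean absolute error $O(T^{-1/4})$.

Finally, $\lambda$ and $|\mu|$ are the modulus and the argument of $(u,|v|)$. The error in the modulus is at most the error in this vector. When $\lambda\ge\lambda_0$, the error in the argument is at most $C/\lambda_0$ times the error in this vector. ∎
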